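# Low-rank quadratic correlation: a polylogarithmic Clique gap against every output rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For every constant $C$ we give a deterministic fixed-parameter reduction from Clique to the truth table of a Boolean function on $d$ variables. A clique produces a quadratic phase of polar rank exactly $r\le d^{1/C}$ whose correlation reaches a threshold $\theta$. Without a clique, every quadratic phase of every rank has correlation at most $\theta/d^{C}$. Schubr's earlier reduction has relative gap $1/\binom{r+1}{2}$ and controls only phases of rank exactly $r$.

Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm with running time $2^{\mathrm{poly}(r)}\mathrm{poly}(d,1/\varepsilon)$ therefore finds a quadratic within a factor $\mathrm{poly}(d,\log(1/\varepsilon))$ and additive error $\varepsilon$ of the exact-rank, capped-rank or unrestricted optimum. A second reduction has rank linear in the clique size. Under the same assumption it excludes purely additive optimization in time $f(r)\,\mathrm{poly}(d,1/\varepsilon)$ for every computable $f$, again with no restriction on the output rank. In both cases a randomized optimizer would give a randomized fixed-parameter algorithm for Clique. The main tool is an embedding of test systems with linear queries into quadratic correlation that nearly preserves their value.

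## 1 The three objectives and the reductions

A *quadratic* is a polynomial $q:\mathbb F_2^d\to\mathbb F_2$ of degree at most two. Its rank $\rho(q)$ is the rank of the alternating form

$$B_q(x,y)=q(x+y)+q(x)+q(y)+q(0),$$

hence an even number. We put $\chi_q=(-1)^q$, $\langle f,g\rangle=\mathbb E_xf(x)g(x)$ and $\widehat f(v)=\mathbb E_xf(x)(-1)^{v\cdot x}$. Logarithms are binary and graphs are simple.

For $h:\mathbb F_2^d\to[-1,1]$ and even $r\le d$, maximize $|\langle h,\chi_q\rangle|$ over quadratics of rank exactly $r$, of rank at most $r$, and of any rank. This defines

$$\mathrm{OPT}_{=r}(h)\le \mathrm{OPT}_{\le r}(h)\le \mathrm{OPT}(h). \tag{1}$$

For even $r\ge4$, Schubr [1] attaches to a graph a bounded function and a threshold. The first quantity in (1) attains the threshold if the graph has an $(r+1)$-clique, and otherwise misses it by at least a $1/\binom{r+1}{2}$ fraction. The same paper shows that this function can prefer a phase of lower rank, so its argument does not reach the other two quantities.

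Our reductions bound the smallest quantity in (1) from below on YES instances and the largest from above on NO instances. The first also replaces the vanishing gap by any fixed power of $d$, the logarithm of the table length.

**Theorem 1.1 (Polylogarithmic gap against all ranks).** *Fix an integer $C\ge1$. There are a number $n_C$ and a deterministic algorithm with the following property. Given a graph $G$ on $n\ge n_C$ vertices and an integer $2\le k\le(\log n)^{1/(80C)}$, it computes in time $n^{O(C^2)}$ the truth table of a function $H:\mathbb F_2^d\to\{\pm1\}$, an even integer $r$ and a threshold $\theta$, where*

$$\log n\le d=O(C^2\log n),\qquad r\le d^{1/C},\qquad \theta\ge2^{-d}.$$

*If $G$ has a $k$-clique, then*

$$\mathrm{OPT}_{=r}(H)\ge\theta .$$

*Otherwise*

$$\mathrm{OPT}(H)\le\theta/d^{C}.$$

The conditions on $n$ can be met by adding isolated vertices, so this is a fixed-parameter reduction in running time. The rank $r$ grows slowly with $n$. In the second reduction it need only be linear in $k$.

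**Theorem 1.2 (Linear rank).** *Let $k\ge2$, and let $r\ge256k$ be even. From a graph $G$ on $n\ge2$ vertices one can compute, deterministically and in time $2^{O(r)}n^{O(1)}$, the truth table of a function $H:\mathbb F_2^d\to\{\pm1\}$ with $d=O(r+\log n)$, and a threshold $\theta\ge2^{-d}$. If $G$ has a $k$-clique, then $\mathrm{OPT}_{=r}(H)\ge\theta$. Otherwise*

$$\mathrm{OPT}(H)\le\Bigl(1-\frac1{2k^2}\Bigr)\theta .$$

An *$\alpha$-optimizer* receives $r$, an accuracy $0<\varepsilon\le1/2$ and query access to a Boolean function $H$. It returns a quadratic $q$, of any rank, with

$$|\langle H,\chi_q\rangle|\ge \mathrm{OPT}_{=r}(H)/\alpha-\varepsilon .$$

By (1), a proper algorithm with factor $\alpha$ and error $\varepsilon$ for any of the three objectives is an $\alpha$-optimizer.

We also recall the Parameterized Inapproximability Hypothesis (PIH) [2], which concerns binary constraint systems parameterized by the number of variables. It asserts that, for some $\delta_0>0$, no fixed-parameter algorithm distinguishes satisfiable systems from those in which every assignment violates at least a $\delta_0$ fraction of the constraints.

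**Corollary 1.3 (Algorithmic consequences).** *The following hold for deterministic optimizers, every integer constant $C\ge1$ and every computable $f$.*

*(a) A $(d+\log(1/\varepsilon))^C$-optimizer running in time $2^{r^C}\mathrm{poly}(d,1/\varepsilon)$ implies $\mathrm{FPT}=\mathrm W[1]$.*

*(b) A $1$-optimizer running in time $f(r)\,\mathrm{poly}(d,1/\varepsilon)$ implies $\mathrm{FPT}=\mathrm W[1]$. One running in time $f(r)(d/\varepsilon)^{o(r)}$ solves $k$-Clique in time $f'(k)n^{o(k)}$ for some computable $f'$.*

*(c) A $C$-optimizer running in time $f(r)\,\mathrm{poly}(d,1/\varepsilon)$ refutes PIH.*

*A randomized optimizer with success probability $2/3$ gives the corresponding bounded-error randomized algorithms.*

For the unrestricted objective, additive error $\varepsilon$ is achievable in time $(1/\varepsilon)^{O(\log(1/\varepsilon))}\mathrm{poly}(d)$ [3, 4]. Arunachalam, Dutt, Grewal and Gupte find correlation $\mathrm{OPT}^{O(1)}$ in time $\mathrm{poly}(d,1/\mathrm{OPT})$ and deduce a polynomial-time improper agnostic learner for quadratics. They ask for a proper one [5, footnote 3]. Corollary 1.3 shows that none exists, even with a polylogarithmic loss in correlation, unless Clique has a randomized fixed-parameter algorithm.

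Two other lower bounds are close in subject. Gopalan, Khot and Saket prove NP-hardness of polynomial reconstruction on an arbitrary given set of points [6], whereas our correlation is taken over the whole cube. Leone, Eisert and Oliviero prove quasipolynomial lower bounds for problems on the stabilizer polytope, with small additive gaps and under a variant of the Exponential Time Hypothesis [7]. Refutations of the Exponential Time Hypothesis have since been announced, as reported in [8]. Parts (a) and (b) of the corollary use only the hardness of Clique.

Several ingredients come from earlier work. Vector-valued linear encodings of a clique were used by Lin [9] and developed in [8, 10, 11]. Sidon sets appear in [11] in a different role. The test in Section 5 uses the low-degree extension and the restriction to a curve from the PCP literature [12, 13]. The product in Section 2 is that of Gabidulin's rank-metric codes [14], and the rounding in Section 4 uses the argument of Babai, Nisan and Szegedy [15]. The main new step is the embedding of Theorem 4.3. Section 3 proves its upper bound for all quadratics at once, and Section 4 supplies the witness.

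## 2 Quadratic spectra and two algebraic tools

The first lemma is classical; see also [1, Lemma 2.1].

**Lemma 2.1 (Flat spectrum).** *The support of $\widehat{\chi_q}$ is a coset of a subspace $U$ of dimension $\rho(q)$. On that coset, $|\widehat{\chi_q}|=|U|^{-1/2}$.*

*Proof.* Squaring and changing variables gives

$$\widehat{\chi_q}(v)^2=\mathbb E_u(-1)^{q(u)+q(0)+v\cdot u}\,\mathbb E_x(-1)^{B_q(x,u)}=2^{-d}\sum_{u\in\ker B_q}(-1)^{q(u)+q(0)+v\cdot u}.$$

The last exponent is linear on $\ker B_q$. The value is therefore $2^{-\rho(q)}$ for $v$ in one coset of $(\ker B_q)^\perp$, and zero elsewhere. $\square$

Call the elements of $\mathbb F_2^m$ *words*. Identify them with elements of $\mathbb F_{2^m}$ and put $\Gamma=\{(y,y^3):y\in\mathbb F_{2^m}\}$.

**Lemma 2.2 (Sidon bound).** *Every affine $\mathbb F_2$-subspace $S\subseteq(\mathbb F_2^m)^{2j}$ satisfies $|S\cap\Gamma^j|\le2^j|S|^{1/2}$.*

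*Proof.* If $y+y'=a\ne0$, then $y^3+y'^3=a^3+ayy'$. So the sum of two distinct points of $\Gamma$ determines $y+y'$ and $yy'$, and hence the unordered pair.

For $j=1$, put $t=|S\cap\Gamma|$. The pair sums lie in the direction space of $S$, so $\binom t2\le|S|$. When $t\ge2$ this gives $t^2\le4\binom t2\le4|S|$, and $t\le1$ needs no argument.

For $j>1$, let $S_1$ be the projection of $S$ to its first two words. Each nonempty fibre is affine of size $|S|/|S_1|$. By induction the count is at most $2|S_1|^{1/2}\cdot2^{j-1}(|S|/|S_1|)^{1/2}$. $\square$

Fix positive integers $J$ and $c$. Put $W=\mathbb F_2^J$, $\mu=\max(m,J)$ and $K=\mathbb F_{2^\mu}$. Embed $W$ and the word space in $K$ by injective $\mathbb F_2$-linear maps. These need not respect the multiplication used for $\Gamma$. For $w\in W$ and a word $y$, define

$$w*y=\bigl(wy,\ w^2y,\ w^4y,\ \dots,\ w^{2^{6c-1}}y\bigr)\in Y:=K^{6c}. \tag{2}$$

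This product is $\mathbb F_2$-bilinear. For $j$-tuples $\mathbf w$ and $\mathbf y$, write $\mathbf w*\mathbf y=\sum_iw_i*y_i$. Let $V_{\mathbf w}$ be the image of $\mathbf y\mapsto\mathbf w*\mathbf y$. Independence, dimension and rank refer to $\mathbb F_2$.

**Lemma 2.3 (Generic multipliers).**

*(i) If $j\le6c$ and $w_1,\dots,w_j$ are independent, then $\mathbf y\mapsto\mathbf w*\mathbf y$ is injective.*

*(ii) Let $j\le3c$ and let $\mathbf w\in W^j$ be uniform. Its entries are dependent with probability at most $2^{j-J}$. For each fixed nonzero $u\in Y$, also $\Pr[u\in V_{\mathbf w}]\le2^{j-J}$.*

*(iii) In the setting of (ii), let $U\subseteq Y$ be a subspace. The map $\mathbf y\mapsto\mathbf w*\mathbf y \bmod U$ is injective except with probability at most $|U|2^{j-J}$.*

*Proof.* The matrix $(w_i^{2^e})_{0\le e<j,\ i\le j}$ is invertible over $K$. Otherwise a nonzero polynomial $\sum_{e<j}a_eT^{2^e}$, of degree at most $2^{j-1}$, would vanish on all $2^j$ elements of the span of the $w_i$. This proves (i).

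Each nonempty subsum of a uniform tuple is uniform in $W$. A union bound gives the first claim of (ii).

For the second claim, let $\Phi:W\otimes\mathbb F_2^m\to Y$ be the linear map induced by (2). A nonzero tensor of rank $t\le6c$ can be written as $\sum_{i\le t}w_i'\otimes y_i'$ with independent $w_i'$ and nonzero $y_i'$. By (i) it is not in $\ker\Phi$. Since $2j\le 6c$, at most one tensor $z$ of rank at most $j$ has $\Phi(z)=u$.

If there is no such tensor, the probability is zero. Otherwise view $z$ as a $J\times m$ matrix and fix a nonzero column $w_0$. The event $u\in V_{\mathbf w}$ forces $z=\sum_iw_i\otimes y_i$ for some $\mathbf y$. Then $w_0$ is a nonempty subsum of the $w_i$, which has probability at most $2^{j-J}$.

If injectivity fails in (iii), then the $w_i$ are dependent or $V_{\mathbf w}$ contains a nonzero element of $U$. These are $|U|$ events, each bounded in (ii). $\square$

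## 3 Counting accepted answers in Fourier supports

A *system* $\Pi$ of type $(R,m,c)$ is a nonempty list of tests. A test $\tau$ has queries $x_{\tau,1},\dots,x_{\tau,c}\in\mathbb F_2^R$ and a set $\mathcal A_\tau\subseteq(\mathbb F_2^m)^c$ of accepted answers. A *proof* is a linear map $\pi:\mathbb F_2^R\to\mathbb F_2^m$. It passes $\tau$ if

$$(\pi x_{\tau,1},\dots,\pi x_{\tau,c})\in\mathcal A_\tau .$$

The value $\mathrm{val}(\Pi)$ is the largest fraction of tests passed by one proof.

The system is *plain* if every query is a standard basis vector. It is *tagged* if $c$ is even and every $\mathcal A_\tau$ lies in $\Gamma^{c/2}$.

We say that $L\ge2$ is a *relation bound* if the following holds for every family of pairs $(x_i,y_i)$, each consisting of a query vector and a word. Either some proof sends every $x_i$ to $y_i$, or a subfamily of at most $L$ pairs has $\sum x_i=0$ and $\sum y_i\ne0$.

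**Lemma 3.1 (Tagging).** *A system of type $(R,m,c_0)$ can be converted into a tagged system of type $(D,m,2c_0)$ with the same number of tests, the same value and relation bound $L$. In general one may take $(D,L)=(R+R^2,\ R+R^2+1)$. For a plain system one may take $(D,L)=(2R,\ 2)$.*

*Proof.* Replace each query $x$ by the two queries $(x,0)$ and $(0,x\otimes x)$ in $\mathbb F_2^R\oplus\mathbb F_2^{R\times R}$. Replace each word $y$ in an accepted answer by $(y,y^3)$.

Given an old proof $\pi$, set

$$\pi'(x,M)=\pi x+\sum_{i,j}M_{ij}(\pi e_i)^2(\pi e_j).$$

Squaring is additive, so $\pi'(0,x\otimes x)=(\pi x)^3$. Thus $\pi'$ passes every test that $\pi$ passed. Conversely, if a new proof $\pi'$ passes a test, then $\pi'(\cdot,0)$ passes the old one.

For the relation bound, choose a maximal independent subfamily of the $x_i$ and a proof that is correct on it. A pair on which this proof is wrong, together with the pairs in the expansion of its query, gives the required subfamily of size at most $D+1$.

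In the plain case only the $2R$ independent vectors $(e_i,0)$ and $(0,e_i\otimes e_i)$ can occur, and we restrict to their span. The only obstruction is then one query vector paired with two different words. $\square$

Fix a tagged system $\Pi$ of type $(D,m,c)$ with relation bound $L$, and fix $0<\eta\le1/2$. Set

$$\lambda=\lceil\log(2/\eta)\rceil,\qquad J=8(c+\lambda L),\qquad \kappa_0=2^{-JD-cm}. \tag{3}$$

Use these $J,m,c$ in (2), and identify $Y$ with $\mathbb F_2^{6c\mu}$. Put $X=W\otimes\mathbb F_2^D$ and

$$x_\tau(\mathbf w)=\sum_{b=1}^c w_b\otimes x_{\tau,b}\qquad(\mathbf w\in W^c).$$

This vector is linear in $\mathbf w$. Let $\mathcal I\subseteq W^c$ be the set of independent tuples, which has density at least $1/2$ by Lemma 2.3. The notation $\mathbb E_{\tau,\mathbf w}$ means a uniform test and a uniform $\mathbf w\in\mathcal I$. Define, on $X\times Y$,

$$h(x,\xi)=2^{-cm}\,\mathbb E_{\tau,\mathbf w}\Bigl[\mathbf 1[x=x_\tau(\mathbf w)]\sum_{\mathbf y\in\mathcal A_\tau}(-1)^{\xi\cdot(\mathbf w*\mathbf y)}\Bigr]. \tag{4}$$

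Since $|\mathcal A_\tau|\le2^{cm}$, we have $|h|\le1$.

Every quadratic on $X\times Y$ has the form $q(x,\xi)=q_0(x)+\xi\cdot Ax+q_1(\xi)$, with $q_0,q_1$ quadratic and $A:X\to Y$ linear. Averaging over $x$ and $\xi$ gives

$$\langle h,\chi_q\rangle=\kappa_0\,\mathbb E_{\tau,\mathbf w}\Bigl[\chi_{q_0}(x_\tau(\mathbf w))\sum_{\mathbf y\in\mathcal A_\tau}\widehat{\chi_{q_1}}\bigl(\mathbf w*\mathbf y+Ax_\tau(\mathbf w)\bigr)\Bigr]. \tag{5}$$

Let $u_0+U$ be the support of $\widehat{\chi_{q_1}}$. Let $N(\tau,\mathbf w)$ count the answers $\mathbf y\in\mathcal A_\tau$ with

$$\mathbf w*\mathbf y+Ax_\tau(\mathbf w)\in u_0+U. \tag{6}$$

Lemma 2.1 turns (5) into

$$|\langle h,\chi_q\rangle|\le\kappa_0\,|U|^{-1/2}\,\mathbb E_{\tau,\mathbf w}N(\tau,\mathbf w). \tag{7}$$

When $U$ is small, a proof can be decoded from the arbitrary map $A$. Call $\tau$ *heavy* if $N(\tau,\mathbf w)\ge1$ for at least an $\eta$ fraction of $\mathbf w\in\mathcal I$.

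**Lemma 3.2 (Decoding a small support).** *If $|U|<2^{J/2}$, then one proof passes all heavy tests.*

*Proof.* We first choose an answer for each heavy test $\tau$. Let $\Omega=\{\mathbf w\in\mathcal I:N(\tau,\mathbf w)\ge1\}$. Its density $\delta$ in $W^c$ is at least $\eta/2\ge2^{-\lambda}$. For each $\mathbf w\in\Omega$, fix an accepted answer $\mathbf y(\mathbf w)$ satisfying (6).

Draw $\mathbf w^1,\mathbf w^2,\mathbf w^3$ independently and uniformly from $W^c$, and let $\mathbf w^4$ be their sum. All four lie in $\Omega$ with probability $\sum_v\widehat{\mathbf 1_\Omega}(v)^4\ge\delta^4$. On this event, add the four instances of (6). The terms involving $A$ and $u_0$ cancel, leaving

$$\sum_{i=1}^3\mathbf w^i*\bigl(\mathbf y(\mathbf w^i)+\mathbf y(\mathbf w^4)\bigr)\in U.$$

Apply Lemma 2.3(iii) to the $3c$-tuple $(\mathbf w^1,\mathbf w^2,\mathbf w^3)$. The four answers must be equal, outside an event of probability at most

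$$2^{3c-J/2}=2^{-c-4\lambda L}\le\delta^4/2.$$

Write $\delta_{\mathbf y}$ for the density in $W^c$ of the tuples assigned the answer $\mathbf y$. Looking only at $\mathbf w^1$ and $\mathbf w^2$, we obtain

$$\delta^4/2\le\sum_{\mathbf y}\delta_{\mathbf y}^2\le\delta\max_{\mathbf y}\delta_{\mathbf y}.$$

Hence some $\mathbf y_\tau=(y_{\tau,b})_b\in\mathcal A_\tau$ has $\delta_{\mathbf y_\tau}\ge\delta^3/2\ge2^{-4\lambda}$.

The linear map $\mathbf w\mapsto\mathbf w*\mathbf y_\tau+Ax_\tau(\mathbf w)\bmod U$ therefore has a fibre of density at least $2^{-4\lambda}$, so its rank is at most $4\lambda$. Restricting to the $b$th entry of $\mathbf w$ shows that

$$\Psi_{\tau,b}:W\to Y/U,\qquad w\mapsto w*y_{\tau,b}+A(w\otimes x_{\tau,b}),$$

also has rank at most $4\lambda$.

It remains to make the answers consistent. Suppose that no proof sends $x_{\tau,b}$ to $y_{\tau,b}$ for all heavy $\tau$ and all $b$. Then some set of at most $L$ of these pairs has query sum $0$ and word sum $y\ne0$. The corresponding maps $\Psi_{\tau,b}$ add up to $w\mapsto w*y\bmod U$, which thus has rank at most $4\lambda L$.

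But $w\mapsto w*y$ is injective, because its first coordinate is the field product $wy$. Its rank modulo $U$ is at least $J-\dim U>J/2>4\lambda L$. This is a contradiction. $\square$

When $U$ is large, the tags limit the number of answers it can contain.

**Proposition 3.3 (Upper bound for all ranks).** *With $\beta=\eta+(1-\eta)\,\mathrm{val}(\Pi)$, we have $\mathrm{OPT}(h)\le\kappa_0\beta$.*

*Proof.* Put $M_{\mathbf w}=|U\cap V_{\mathbf w}|$. For $\mathbf w\in\mathcal I$, Lemma 2.3(i) shows that the solutions $\mathbf y\in(\mathbb F_2^m)^c$ of (6) form the empty set or an affine space of size $M_{\mathbf w}$. Together with Lemma 2.2, this gives

$$N(\tau,\mathbf w)\le M_{\mathbf w},\qquad N(\tau,\mathbf w)\le2^{c/2}M_{\mathbf w}^{1/2}. \tag{8}$$

Conditioning on $\mathcal I$ at most doubles probabilities. By Lemma 2.3(ii),

$$\mathbb E\,M_{\mathbf w}\le1+|U|\,2^{c+1-J}. \tag{9}$$

Suppose first that $|U|\ge2^{J/2}$. The second bound in (8), Jensen's inequality and (9) give

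$$|U|^{-1/2}\,\mathbb EN\le2^{c/2}\bigl(2^{-J/2}+2^{c+1-J}\bigr)^{1/2}\le2^{(c+1)/2-J/4}\le\eta\le\beta .$$

Now suppose that $|U|<2^{J/2}$. By Lemma 3.2 the fraction of heavy tests is at most $\mathrm{val}(\Pi)$, so $\Pr[N\ge1]\le\beta$. The first bound in (8) gives

$$N\le\mathbf 1[N\ge1]+M_{\mathbf w}-1.$$

If $U=\{0\}$, it follows that $\mathbb EN\le\beta$. Otherwise $|U|\ge4$, since $\dim U=\rho(q_1)$ is even. Then (9) gives

$$|U|^{-1/2}\,\mathbb EN\le\tfrac12\bigl(\beta+2^{c+1-J/2}\bigr)\le\tfrac12(\beta+\eta)\le\beta .$$

In every case (7) gives the claim. $\square$

## 4 A bilinear witness of prescribed rank

A proof gives a phase that nearly attains the bound of Proposition 3.3.

**Lemma 4.1 (Bilinear witness).** *The function (4) satisfies $\mathrm{OPT}_{\le2JD}(h)\ge\kappa_0\,\mathrm{val}(\Pi)$.*

Here and in the next lemma, a rank cap may exceed the number of variables.

*Proof.* Let $\pi$ be an optimal proof. By bilinearity there is a linear map $A:X\to Y$ with $A(w\otimes x)=w*\pi x$. The quadratic $q(x,\xi)=\xi\cdot Ax$ has rank $2\operatorname{rank}A\le2JD$.

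In (5) we now have $q_0=q_1=0$, so $\widehat{\chi_{q_1}}=\mathbf 1_{\{0\}}$. Moreover $Ax_\tau(\mathbf w)=\mathbf w*(\pi x_{\tau,b})_b$. By Lemma 2.3(i), the inner sum is $1$ if $\pi$ passes $\tau$ and $0$ otherwise. $\square$

The next step makes the rank exact and the function Boolean.

**Lemma 4.2 (Exact rank and Boolean values).** *Let $h:\mathbb F_2^e\to[-1,1]$, let $r$ be even, and let $b\ge1$ be an integer. There is a function $H$ with values $\pm1$, on $d=e+r+39(b+1)$ variables, such that*

$$\mathrm{OPT}_{=r}(H)\ge2^{-r}\mathrm{OPT}_{\le r}(h)-2^{-b},\qquad \mathrm{OPT}(H)\le2^{-r}\mathrm{OPT}(h)+2^{-b}.$$

*Given a table of rational values of $h$, the table of $H$ is computable in time polynomial in $2^d$ and the input length.*

*Proof.* For $p=(z,z')\in\mathbb F_2^e\times\mathbb F_2^r$, put $h'(p)=h(z)\mathbf 1[z'=0]$. Let $b'=b+1$ and $\nu=13b'$. For each $p$, choose $F_p:\mathbb F_2^{b'}\to\{\pm1\}$ with mean within $2^{-b'}$ of $h'(p)$. Fix a linear surjection $\phi:\mathbb F_{2^\nu}\to\mathbb F_2^{b'}$, and set

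$$H(p,u)=F_p\bigl(\phi(u_1u_2u_3)\bigr),\qquad u=(u_1,u_2,u_3)\in\mathbb F_{2^\nu}^3 .$$

Let $\psi$ be a nontrivial additive character of $\mathbb F_{2^\nu}$, and let $Q$ be a quadratic in the bits of $u$. Put $F(u)=\psi(u_1u_2u_3)\chi_Q(u)$. Three applications of Cauchy–Schwarz give

$$|\mathbb EF|^8\le\mathbb E\prod_{i,j,l\in\{0,1\}}F\bigl(u_1^{(i)},u_2^{(j)},u_3^{(l)}\bigr),$$

where the six field elements are independent and uniform. Every monomial of $Q$ omits one of the three blocks and cancels from the product. With $a_i=u_i^{(0)}+u_i^{(1)}$, the right side equals

$$\mathbb E\,\psi(a_1a_2a_3)=\Pr[a_1a_2=0]\le2^{1-\nu}.$$

Expand $F_p$ in characters. Its coefficients have absolute sum at most $2^{b'/2}$, and each nontrivial character composed with $\phi$ is such a $\psi$. Hence every quadratic $q(p,u)$ satisfies

$$\Bigl|\langle H,\chi_q\rangle-2^{-r}\,\mathbb E_u\langle h,\chi_{q(\cdot,0,u)}\rangle\Bigr|\le2^{-b'}+2^{b'/2}\,2^{(1-\nu)/8}\le2^{-b}. \tag{10}$$

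This proves the upper bound.

For the lower bound, take an optimal quadratic in $z$ of rank $\rho\le r$. Add the $(r-\rho)/2$ products $z_1'z_2'+z_3'z_4'+\cdots$. The result has rank exactly $r$ and is unchanged on $z'=0$, so (10) applies. $\square$

**Theorem 4.3 (Embedding).** *Let $\Pi$ be a system of type $(R,m,c_0)$, and let $\eta,\zeta\in(0,1/2]$ be rational. Put $c=2c_0$, take $D,L$ from Lemma 3.1, and take $J$ from (3). For an even $r\ge2JD$, let $\kappa=2^{-r-JD-cm}$. Then there is a function $H:\mathbb F_2^d\to\{\pm1\}$ with*

$$\log\frac1{\kappa\zeta}\le d=O\bigl(r+c\max(m,J)+\log(1/\zeta)\bigr)$$

*such that*

$$\kappa\bigl(\mathrm{val}(\Pi)-\zeta\bigr)\le\mathrm{OPT}_{=r}(H)\le\mathrm{OPT}(H)\le\kappa\bigl(\eta+(1-\eta)\mathrm{val}(\Pi)+\zeta\bigr). \tag{11}$$

*Its truth table is computable deterministically in time polynomial in $2^d$ and the input length.*

*Proof.* Tag $\Pi$, form (4), and apply Lemma 4.2 with $b=\lceil\log(1/(\kappa\zeta))\rceil$. Since $\kappa=2^{-r}\kappa_0$, Proposition 3.3 and Lemma 4.1 give (11). The number of variables is

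$$d=JD+6c\mu+r+39(b+1).$$

To tabulate (4) exactly, enumerate the tests, the at most $2^{cJ}$ tuples $\mathbf w$, the at most $2^{cm}$ answers, and the points of $X\times Y$. Each of the last three sets has at most $2^d$ elements. All fields involved have order at most $2^d$ and can be constructed by exhaustive search. $\square$

## 5 Two test systems for Clique

Checking one pair of vertices at a time gives the reduction with linear rank.

*Proof of Theorem 1.2.* Encode the vertices as distinct words of length $m=\lceil\log n\rceil$. For $1\le i<j\le k$, let one test query $e_i,e_j\in\mathbb F_2^k$ and accept exactly the pairs of adjacent vertices. This plain system has value $1$ if $G$ has a $k$-clique. Otherwise its value is at most $1-1/\binom k2\le1-2/k^2$.

Apply Theorem 4.3 with $\eta=1/2$ and $\zeta=1/(4k^2)$. Here $c=4$, $D=2k$, $L=\lambda=2$ and $J=64$, so $2JD=256k$ and $d=O(r+\log n)$. Put $\theta=\kappa(1-\zeta)$, which is at least $\kappa\zeta\ge2^{-d}$.

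By (11), a YES instance has $\mathrm{OPT}_{=r}(H)\ge\theta$. A NO instance has

$$\mathrm{OPT}(H)\le\kappa(1-3\zeta)\le(1-2\zeta)\theta. \qquad\square$$

For a large gap, one missing edge must spoil almost every test. We pass a curve through all $\binom k2$ pairs and check one random point of it against a low-degree extension of the graph. The extension is computed by the reduction, so its degree does not have to be tested.

**Proposition 5.1 (Curve test).** *Let $n,k\ge2$, let $1\le a\le s$ be integers with $2^s\ge\binom k2$, and put $m=\lceil(\log n)/a\rceil$. From an $n$-vertex graph $G$ one can construct, in time $2^{O(sm)}$, a system of type $(R,m,3s)$ with $R\le2^{a+1}k^2s$. Its value is $1$ if $G$ has a $k$-clique, and at most $2^{a+1-s}k^2m$ otherwise.*

*Proof.* Let $\mathbb F=\mathbb F_{2^s}$ have basis $\omega_1,\dots,\omega_s$ over $\mathbb F_2$, and let $\Lambda$ be the span of $\omega_1,\dots,\omega_a$. Identify the vertices with distinct points of $\Lambda^m$.

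By interpolation there is a polynomial $g$ in $2m$ variables, of degree less than $2^a$ in each, with the following values on $\Lambda^m\times\Lambda^m$. It is $0$ at ordered pairs of adjacent vertices and $1$ at all other pairs.

Choose distinct points $t_{ij}\in\mathbb F$ for $1\le i<j\le k$. Let $I_{ij}(T)$ be their Lagrange polynomials, and put

$$Z(T)=\prod_{i<j}(T-t_{ij}),\qquad \Delta=2^ak^2,\qquad R=ka+\Delta s\le2\Delta s .$$

A proof is an arbitrary list of $R$ words $\pi e_1,\dots,\pi e_R$. Name them $v_{i,l}$ for $i\le k$, $l\le a$, and $p_{e,l}$ for $0\le e<\Delta$, $l\le s$. They encode arbitrary vectors

$$v_i=\sum_{l\le a}\omega_lv_{i,l}\in\Lambda^m,\qquad p_e=\sum_{l\le s}\omega_lp_{e,l}\in\mathbb F^m .$$

Number the coordinates of $\mathbb F^m$ from $0$, and define

$$\gamma(T)=\sum_{i<j}I_{ij}(T)\,(v_i,v_j),\qquad \sigma(T)=\sum_{e<\Delta}T^{em}p_e,\qquad P(T)=\sum_{i<m}\sigma(T)_i\,T^i .$$

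The coefficient of $T^{em+i}$ in $P$ is the $i$th coordinate of $p_e$. Thus $P$ ranges over all polynomials of degree less than $m\Delta$.

There is one test for each $t\in\mathbb F$. It reads $\sigma(t)$ and the two halves of $\gamma(t)$, and accepts when

$$g(\gamma(t))=Z(t)\sum_{i<m}\sigma(t)_i\,t^i. \tag{12}$$

Each of the three vectors read has the form $\sum_j\alpha_j\,\pi e_j$, with coefficients $\alpha_j\in\mathbb F$ that do not depend on the proof. Write $\alpha_j=\sum_l\alpha_{j,l}\omega_l$ with $\alpha_{j,l}\in\mathbb F_2$. The vector then equals $\sum_l\omega_l\,\pi\bigl((\alpha_{j,l})_j\bigr)$, so it is determined by $s$ queries. Enumerating all $2^{3sm}$ answers to each test constructs the system in the stated time.

Suppose that $v_1,\dots,v_k$ form a clique. Then $g\circ\gamma$ vanishes at every $t_{ij}$, so it is divisible by $Z$. Its degree is less than $2m2^a\binom k2\le m\Delta$. Choosing $P=(g\circ\gamma)/Z$ makes (12) hold for all $t$.

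Suppose that $G$ has no $k$-clique. For every proof, some pair has $g(v_i,v_j)=1$. The polynomial $g\circ\gamma-ZP$ then takes the value $1$ at $t_{ij}$, and so is nonzero. Its degree is less than $m\Delta+\binom k2\le2m\Delta$. Hence at most $2m\Delta$ of the $2^s$ tests accept. $\square$

*Proof of Theorem 1.1.* Put $\ell=\lceil\log n\rceil$ and

$$a=\Bigl\lceil\frac{\log\ell}{5C}\Bigr\rceil,\qquad s=\lceil(C+3)\log\ell\rceil,\qquad\eta=\zeta=2^{-s}.$$

All estimates below hold once $n$ is large in terms of $C$. Apply Proposition 5.1, and then Theorem 4.3 with $r=2JD$. Set $\theta=\kappa/2\ge\kappa\zeta\ge2^{-d}$.

We first bound the rank. We have $c=6s$, $\lambda=s+1$ and $D,L=O(R^2)$, so

$$J=O(sR^2),\qquad r=O(sR^4)=O(2^{4a}k^8s^5). \tag{13}$$

Since $2^a\le2\ell^{1/(5C)}$ and $k\le\ell^{1/(80C)}$, this gives $r=O(s^5\ell^{9/(10C)})$. In particular $r\le\ell^{1/C}$.

Next, $cJ=O(s^2R^2)=o(\ell)$, and $cm\le6s(\ell/a+1)=O(C^2\ell)$. Hence $d=O(C^2\ell)$, and both constructions take time $n^{O(C^2)}$. Also $d\ge\log(1/\kappa)\ge cm\ge\ell$, so $r\le d^{1/C}$.

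In a YES instance, (11) gives $\mathrm{OPT}_{=r}(H)\ge\kappa(1-\zeta)\ge\theta$. In a NO instance,

$$\mathrm{val}(\Pi)\le2^{a+1-s}k^2m\le4\,\ell^{1/5+1/40+1-(C+3)}\le\ell^{-C-1}.$$

Since $\eta,\zeta\le\ell^{-C-1}$ as well, (11) gives

$$\mathrm{OPT}(H)\le3\kappa\,\ell^{-C-1}=6\theta\,\ell^{-C-1}\le\theta/d^C .$$

The last inequality uses $d=O(C^2\ell)$. $\square$

*Proof of Corollary 1.3.* In each part we answer the optimizer's queries from the truth table and compute the correlation of its output exactly. The NO bounds hold for every output, so a randomized optimizer can cause an error only on a YES instance. Clique is trivial for $k<2$.

(a) Add isolated vertices until Theorem 1.1 applies with $C+1$ in place of $C$. The number added is bounded by a computable function of $k$. Run the optimizer with $\varepsilon=2^{-2d}$. Since $r^C\le d$, this takes time $2^{O(d)}$, which is polynomial in the size of the padded graph. On a YES instance the output has correlation at least

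$$\theta(3d)^{-C}-2^{-2d}\ge\theta\bigl((3d)^{-C}-2^{-d}\bigr)>\theta/d^{C+1},$$

provided $d$ exceeds a constant, which the padding can also ensure. This is above the NO bound.

(b) Use Theorem 1.2 with $r=256k$ and $\varepsilon=\theta/(4k^2)$. On a YES instance the output has correlation at least $(1-1/(4k^2))\theta$, again above the NO bound. Both running-time claims follow from $d/\varepsilon\le2^{O(k)}n^{O(1)}$.

(c) A binary constraint system with $k$ variables and alphabet $\Sigma$, $|\Sigma|\ge2$, is a plain system of type $(k,\lceil\log|\Sigma|\rceil,2)$ with the same value. Choose a constant $j$ with $(1-\delta_0)^j\le1/(8C)$. Form one test for each $j$-tuple of old tests, accepting when all of them accept. The same proof answers all $j$, so the value is raised to the $j$th power.

Theorem 4.3, with $\eta=\zeta=1/(8C)$ and $r=2JD$, gives $r=O(k)$ and $d=O(k+\log|\Sigma|)$. The constants depend only on $C$ and $\delta_0$. A YES instance has $\mathrm{OPT}_{=r}(H)\ge7\kappa/8$, and a NO instance has $\mathrm{OPT}(H)\le3\kappa/(8C)$. A $C$-optimizer with $\varepsilon=\kappa/(8C)$ separates the two. $\square$

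## 6 A matching algorithm and limits of the construction

### 6.1 A linear exponent suffices

The exponent in Corollary 1.3(b) is best possible up to a constant factor. This follows by combining the Goldreich–Levin algorithm with the restriction argument of [1, Section 5], taken with zero anchor.

**Proposition 6.1.** *For even $r\ge2$ there is a randomized algorithm that, given query access to a Boolean function $H$, runs in time $(2^r/\varepsilon)^{O(r)}\mathrm{poly}(d)$. With probability at least $2/3$ it returns a quadratic of rank at most $r$ with correlation at least $\mathrm{OPT}_{\le r}(H)-\varepsilon$.*

*Proof.* Put $\vartheta=2^{-r/2}\varepsilon/2$. In time $\mathrm{poly}(d,1/\vartheta)$ and with probability at least $5/6$, the Goldreich–Levin algorithm [16] returns a list $\mathcal L$ of $O(\vartheta^{-2})$ frequencies containing every $v$ with $|\widehat H(v)|>\vartheta$.

Let $q$ attain $\mathrm{OPT}_{\le r}(H)$, with nonnegative correlation and Fourier support $S$. The space $V=\operatorname{span}(\mathcal L\cap S)$ has dimension at most $r+1$. Let $T$ be a linear projection with kernel $V^\perp$, and put $q_u(x)=q(Tx+u)$ for $u\in V^\perp$. Each $q_u$ has rank at most $r$ and depends only on the linear forms in $V$.

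Since $Tx+u$ is uniform on $x+V^\perp$, the average of the phases $\chi_{q_u}$ is the part of the Fourier expansion of $\chi_q$ supported on $V$. The omitted frequencies lie outside $\mathcal L$. By Lemma 2.1 they contribute at most $2^{r/2}\vartheta=\varepsilon/2$ to the correlation. So some $q_u$ is within $\varepsilon/2$ of the optimum.

Enumerate all sets of at most $r+1$ members of $\mathcal L$, and the $2^{O(r^2)}$ quadratics in the corresponding linear forms. Keep those of rank at most $r$. Estimate all their correlations to within $\varepsilon/4$ by sampling, with total failure probability at most $1/6$, and return the best. $\square$

### 6.2 Without tags the upper bound fails

Let $m$ be even, and let $Q(y)=y_1y_2+\dots+y_{m-1}y_m$ in the bits of a word. Consider one test with the single query $0$ and accepted set $\mathcal A=\{y:Q(y)=1\}$. Its value is zero. Form (4) directly, with $c=1$ and no tags.

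Fix $w_0\ne0$, define $\xi'$ by $\xi'\cdot y=\xi\cdot(w_0*y)$, and take $q(x,\xi)=q_1(\xi)=Q(\xi')$. The Fourier coefficient of $\chi_{q_1}$ at $w_0*y$ is $2^{-m/2}(-1)^{Q(y)}$, and all its other coefficients vanish. By Lemma 2.3(i), only $w=w_0$ contributes to (5). Therefore

$$|\langle h,\chi_q\rangle|=\kappa_0\,\frac{2^{-m/2}|\mathcal A|}{2^J-1}\ge\kappa_0\,2^{m/2-J-2}.$$

For $m>2J+4$ this exceeds the correlation $\kappa_0$ of a proof that passes every test. Theorem 1.1 works in this range, so Lemma 3.1 cannot be skipped.

### 6.3 A larger gap costs superpolynomial time

Take $a=1$ in Proposition 5.1, so that $m=\lceil\log n\rceil$. Choose any $s\ge k$ with $2^{s/2}\ge4k^2m$. The NO value is then at most $2^{-s/2}$. With $\eta=\zeta=2^{-s}$, inequality (11) gives a gap of at least $2^{s/2}/6$, while (13) gives $r=O(s^{13})$.

The gap is thus $2^{\Omega(r^{1/13})}$. However, the construction takes time $2^{O(r)}n^{O(s)}$ with $s\ge\log\log n$, so it yields no hardness under $\mathrm{FPT}\ne\mathrm W[1]$ alone.

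In the other direction, Lemma 2.1 gives $\mathrm{OPT}_{=r}(H)\le2^{r/2}\max_v|\widehat H(v)|$. The Goldreich–Levin algorithm is therefore a polynomial-time randomized $2^{r/2}$-optimizer.

## 7 Scope and mathematical organization

Theorems 1.1, 1.2 and 4.3 are unconditional, and no step relies on a computer calculation. Both reductions pass through inequality (11). Its upper bound treats small Fourier supports by decoding and large ones by the Sidon bound. The two reductions differ only in the test system that is embedded.

Three questions remain open here. From $\mathrm{FPT}\ne\mathrm W[1]$ we exclude constant and polylogarithmic factors only when the dependence on the rank is $2^{\mathrm{poly}(r)}$. For an arbitrary function of the rank, our constant-factor result assumes PIH. Next, a gap remains between the polylogarithmic loss excluded here and the polynomial loss achieved in [5]. Finally, our upper bound concerns quadratic phases only, so it does not answer the question in [5] for stabilizer states.

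## References

[1] S. Schubr, Exact-rank quadratic correlation: a phase-compatible Clique reduction, manuscript, October 27, 2026.

[2] D. Lokshtanov, M. S. Ramanujan, S. Saurabh and M. Zehavi, Parameterized complexity and approximability of directed odd cycle transversal, *SODA 2020*.

[3] J. Briët and D. Castro-Silva, A near-optimal Quadratic Goldreich–Levin algorithm (2025). arXiv:2505.13134.

[4] D. Castro-Silva, J. Briët, S. Arunachalam, A. Dutt and T. Gur, An algorithmic Polynomial Freiman–Ruzsa theorem (2026). arXiv:2604.04547.

[5] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, Marton's conjecture in polynomial time (2026). arXiv:2609.20771.

[6] P. Gopalan, S. Khot and R. Saket, Hardness of reconstructing multivariate polynomials over finite fields, *SIAM J. Comput.* **39** (2010), 2598–2621.

[7] L. Leone, J. Eisert and S. F. E. Oliviero, The unbearable hardness of deciding about magic (2026). arXiv:2602.22330.

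[8] Y. Chen, B. Laekhanukit and Y. Zheng, Subspace recovery and polynomial inapproximability of parameterized $k$-Clique (2026). arXiv:2612.22155.

[9] B. Lin, Constant approximating $k$-Clique is W[1]-hard, *STOC 2021*. arXiv:2102.04769.

[10] B. Lin, X. Ren, Y. Sun and X. Wang, On lower bounds of approximating parameterized $k$-Clique (2021). arXiv:2111.14033.

[11] Y. Chen, Y. Feng, B. Laekhanukit and Y. Liu, Simple combinatorial construction of the $k^{o(1)}$-lower bound for approximating the parameterized $k$-Clique (2023). arXiv:2304.07516.

[12] L. Babai, L. Fortnow, L. A. Levin and M. Szegedy, Checking computations in polylogarithmic time, *STOC 1991*.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* **45** (1998), 501–555.

[14] E. M. Gabidulin, Theory of codes with maximum rank distance, *Probl. Inf. Transm.* **21** (1985), 1–12.

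[15] L. Babai, N. Nisan and M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, *J. Comput. System Sci.* **45** (1992), 204–232.

[16] O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, *STOC 1989*.
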